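# Neural manifolds from a single limit: a short proof for low-rank firing-rate models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gort Vicente (2023) showed that a firing-rate network of Wilson–Cowan type, with constant input and connectivity of rank $n$, has an invariant, globally attracting manifold homeomorphic to $\mathbb R^n$. We prove this in a few lines. The manifold is the zero set of one explicit map, and each of its properties follows from two identities for that map. The proof needs no change of variables, trapping region or comparison of graphs. It covers every bounded continuous transfer function for which solutions are unique, and an example shows that uniqueness cannot be dropped. The conjugacy with the Hopfield model follows at once. We also give a self-contained proof of the accompanying universality theorems, with one set of weights for both models.

**Keywords:** neural manifolds, low-rank connectivity, firing-rate models, Koopman eigenfunctions

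## 1. Introduction

The activity of a large neural population often stays close to a set of low dimension, known as a neural manifold (Gallego et al., 2017). Recurrent networks with low-rank connectivity are a standard model of this phenomenon (Beiran et al., 2021; Mastrogiuseppe & Ostojic, 2018). If the weights act after the nonlinearity, the recurrent drive lies in the image of the weight matrix, and linear algebra gives a flat attracting manifold. If they act before it, the drive is not confined in this way, and a curved manifold has to be constructed.

This construction is Theorem 1.1 of Gort Vicente (2023). We take it as the main theorem of that work, since its other statements about manifolds in such networks rest on it. The proof there is the only one we know in the literature. It factors the weight matrix, changes basis and treats the driven coordinates one by one. For each coordinate it builds a trapping slab and shows that the flow carries its two faces to continuous graphs. It then proves that these graphs move monotonically and that their midpoints form a Cauchy sequence. Backward invariance takes a further connectedness argument.

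We replace these steps by one definition: follow a trajectory into the past, undo the leak, and project onto the kernel of the weights. The manifold is the set where the resulting limit vanishes.

The ingredients have precedents. Limits of a rescaled flow are a classical tool for linearization (Nelson, 1969). They also produce Koopman eigenfunctions, through Laplace averages (Mauroy et al., 2013) or path integrals (Deka et al., 2023). On compact forward invariant sets, the zero sets of decaying eigenfunctions are invariant and attracting (Mauroy & Mezić, 2016). Written as an integral, our limit is of Lyapunov–Perron type (Chicone, 2006). The exact decay of differences along the kernel already appears in the original proof, and Jeon and Kim (2026) use it in discrete time. Our contribution is to combine this decay with the limit. The zero set is then automatically a global graph, and none of the results just mentioned needs to be invoked.

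## 2. Results

We consider the $u$-model (Wilson–Cowan type) and the $v$-model (Hopfield type):

$$u'=-u+F(Wu+\omega I), \tag{2.1}$$

$$v'=-v+WF(v)+\omega I. \tag{2.2}$$

Here $W\in\mathbb R^{N\times N}$ is the connectivity, $\omega\in\mathbb R^{N\times m}$ holds the input weights, and $I(t)\in\mathbb R^m$ is the input. The usual transfer function is $F(x)_i=\sigma(x_i-\theta_i)$, where $\sigma:\mathbb R\to(0,1)$ is a *sigmoid*: continuous and increasing, with limits $0$ and $1$. Results are numbered as in Gort Vicente (2023).

### 2.1 Formation of neural manifolds

In this subsection the input is constant, and we write $b=\omega I$. The map $F:\mathbb R^N\to\mathbb R^N$ may be any bounded continuous map for which the initial value problems have unique solutions. This includes every bounded, locally Lipschitz $F$. The original proof uses both boundedness and a global Lipschitz condition.

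**Theorem 1.1:** *The $u$-model has an invariant, globally attracting manifold $\mathcal M$, parametrized by a homeomorphism $f:\mathbb R^{\operatorname{rank}W}\to\mathcal M$.*

The manifold is the zero set of

$$q(u)=\lim_{s\to-\infty}e^{s}P\varphi_s(u), \tag{2.3}$$

where $\varphi_s$ is the flow of (2.1) and $P$ is the orthogonal projection onto $\ker W$. Two companion statements follow with little extra work.

**Theorem 1.2:** *The affine space $\mathcal N=b+\operatorname{im}W$, of dimension $\operatorname{rank}W$, is invariant and globally attracting for the $v$-model.*

**Proposition 1.1:** *If the two models share $F$, $W$ and $b$, then $u\mapsto Wu+b$ is a topological conjugacy from the dynamics on $\mathcal M$ to the dynamics on $\mathcal N$.*

The relation of the two models through this affine map is that of Miller and Fumarola (2012). The proofs are in Methods, section 5.1. Section 5.3 shows that Theorem 1.1 can fail, even for a sigmoid, when solutions are not unique.

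### 2.2 Universality of the low-dimensional dynamics

Fix a sigmoid $\sigma$, a map $G\in C^1(\mathbb R^n\times\mathbb R^m,\mathbb R^n)$ and numbers $T,\rho,\varepsilon>0$. Call a pair $(x,J)$ *admissible* if $J$ is continuous and

$$x'=G(x,J),\qquad \|x\|\le\rho,\qquad \|J\|\le\rho\qquad\text{on }[0,T].$$

**Theorem 2.1:** *There are a $u$-model with $\operatorname{rank}W=n$ and a matrix $R\in\mathbb R^{n\times N}$ with the following property. For every admissible pair, the model with input $I=J$ has a solution satisfying $\|x-Ru\|<\varepsilon$ on $[0,T]$.*

**Theorem 2.2:** *For the $v$-model with the same $W$, $\omega$ and thresholds, there is a matrix $\tilde R\in\mathbb R^{n\times N}$ with the following property. For every admissible pair with $J$ differentiable, the model with input $I=J+J'$ has a solution satisfying $\|x-\tilde Rv\|<\varepsilon$ on $[0,T]$.*

The original statements refer to a compact set of initial states and a uniformly bounded family of inputs. Their proofs fix $\varepsilon$ and $T$ before choosing the network, and require the states reached by time $T$ to lie in a compact set. We have made both points explicit, with $\rho$ bounding those states and the inputs. The proofs are in section 5.2.

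## 3. Discussion

The proof of Theorem 1.1 uses only the existence of a continuous flow and two features of the model. The drive is bounded, so the limit (2.3) exists. The drive ignores $\ker W$ and all neurons share one time constant, so $q$ commutes with translations along $\ker W$. No comparison is needed between the rates of contraction along the manifold and across it.

The argument also identifies the trajectory that each solution approaches. By (5.1) below,

$$\varphi_t(u)-\varphi_t\big(u-q(u)\big)=e^{-t}q(u),\qquad u-q(u)\in\mathcal M .$$

Thus every solution is the sum of a solution on the manifold and a pure exponential that has no effect on the recurrent input.

For universality we claim no new method. We follow the usual route of approximating the vector field and applying Grönwall's inequality (Funahashi & Nakamura, 1993; Gort Vicente, 2023). The one saving is that a left inverse serves as the readout of the $v$-model. This removes the additional output neurons, and the lemma that controls them, from the original proof of Theorem 2.2.

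Unbounded transfer functions and unequal time constants are not treated here.

## 5. Methods

We use the following textbook facts (Hartman, 1964, Chapters II, III and V). A continuous vector field of at most linear growth has a solution through every point, and its solutions extend to all times. If the field is autonomous and solutions are unique, they form a flow: $\varphi_t(u)$ is continuous in $(t,u)$, and $\varphi_s\circ\varphi_t=\varphi_{s+t}$. The growth condition holds here because $F$ is bounded.

### 5.1 Proof of Theorem 1.1, Theorem 1.2 and Proposition 1.1

**Definition 5.1.1:** A set is *invariant* if every solution that meets it lies in it for all $t\in\mathbb R$. It is *globally attracting* if the distance from every solution to it tends to $0$ as $t\to+\infty$. A *topological conjugacy* is a homeomorphism that carries the solutions of one system to those of another.

**Proof of Theorem 1.1:** Let $K=\ker W$, and let $P$ be the orthogonal projection onto $K$. The derivative

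$$\frac{d}{ds}\,e^s\varphi_s(u)=e^sF\big(W\varphi_s(u)+b\big)$$

has norm at most $e^s\sup\|F\|$, which is integrable at $-\infty$. Hence $q(u)=\lim_{s\to-\infty}e^sP\varphi_s(u)$ exists uniformly in $u$, and $q:\mathbb R^N\to K$ is continuous.

For $k\in K$, adding $e^{-s}k$ to a solution gives another solution, because $Wk=0$. Therefore

$$\varphi_s(\varphi_t(u))=\varphi_{s+t}(u),\qquad \varphi_s(u+k)=\varphi_s(u)+e^{-s}k. \tag{5.1}$$

Apply $e^sP$ to both identities and let $s\to-\infty$:

$$q(\varphi_t(u))=e^{-t}q(u),\qquad q(u+k)=q(u)+k. \tag{5.2}$$

Put $\mathcal M=q^{-1}(0)$. By the first identity in (5.2), $\mathcal M$ is invariant. By the second, each coset $u+K$ meets $\mathcal M$ in exactly one point, namely $u-q(u)$. It follows that

$$\operatorname{dist}(\varphi_t(u),\mathcal M)\le\|q(\varphi_t(u))\|=e^{-t}\|q(u)\|\longrightarrow0 .$$

It also follows that $f(x)=x-q(x)$ is a continuous bijection from $K^\perp\cong\mathbb R^{\operatorname{rank}W}$ onto $\mathcal M$. Its inverse is $u\mapsto u-Pu$, which is continuous. ■

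**Proof of Theorem 1.2:** Let $Q$ be the orthogonal projection onto $(\operatorname{im}W)^\perp$. Since $QW=0$, equation (2.2) gives $(Q(v-b))'=-Q(v-b)$. As $\operatorname{dist}(v,\mathcal N)=\|Q(v-b)\|$, we obtain

$$\operatorname{dist}(v(t),\mathcal N)=e^{-t}\operatorname{dist}(v(0),\mathcal N)\qquad(t\in\mathbb R).$$

This gives both invariance and attraction. ■

**Proof of Proposition 1.1:** Let $h(u)=Wu+b$. Since $Wq=0$, we have $h(f(x))=Wx+b$, which is an affine isomorphism from $K^\perp$ onto $\mathcal N$. Hence $h:\mathcal M\to\mathcal N$ is a homeomorphism. If $u$ solves (2.1), then $v=h(u)$ satisfies $v'=-Wu+WF(v)=-v+WF(v)+b$. ■

### 5.2 Proof of Theorems 2.1 and 2.2

We need the classical approximation theorem (Cybenko, 1989; Hornik et al., 1989). For completeness we include a proof, which follows the Stone–Weierstrass approach of Hornik et al. The sigmoid acts on vectors componentwise.

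**Lemma 5.2.1:** *Let $D\subset\mathbb R^d$ be compact, $H:D\to\mathbb R^n$ continuous and $\delta>0$. There are $N\in\mathbb N$, $\theta\in\mathbb R^N$, $A\in\mathbb R^{n\times N}$ of rank $n$ and $C\in\mathbb R^{N\times d}$ of rank $d$ such that $\|A\sigma(Cz-\theta)-H(z)\|<\delta$ on $D$.*

**Proof:** Ignore the ranks at first, and treat each component of $H$ with its own units. The functions $e^{a\cdot z}$ span an algebra that contains the constants and separates points, so their span is dense in $C(D)$. It therefore suffices to approximate $e^s$, uniformly on an interval $[-r,r]$, by linear combinations of functions $\sigma(\lambda s-\theta)$. On this interval,

$$e^s=e^{-r}+\int_{-r}^{r}e^\tau\,\mathbf 1_{\{s>\tau\}}\,d\tau .$$

Replacing the indicator by $\sigma(\lambda(s-\tau))$ changes the right side by at most

$$e^r\int_{-2r}^{2r}\big|\sigma(\lambda\tau)-\mathbf 1_{\{\tau>0\}}\big|\,d\tau ,$$

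which tends to $0$ as $\lambda\to\infty$, by dominated convergence. For fixed $\lambda$, the new integral is a uniform limit of its Riemann sums. The constant $e^{-r}$ is a multiple of $\sigma(0)$. This gives the approximation.

Finally, add units with zero output weights until $N\ge\max(n,d)$. A small enough perturbation of $A$ and $C$ gives them full rank and preserves the strict inequality on $D$. ■

**Proof of Theorems 2.1 and 2.2:** Let $D=\{(y,j):\|y\|\le\rho+\varepsilon,\ \|j\|\le\rho\}$, and let $L$ be a Lipschitz constant of $G$ on $D$. Choose $\delta>0$ with $\delta Te^{LT}<\varepsilon$. Apply the lemma to $H(y,j)=y+G(y,j)$, write $C=(B\ \ \omega)$, and put $F(x)=\sigma(x-\theta)$ and $W=BA$. Since $A$ is surjective and $B$ is injective, $\operatorname{rank}W=n$.

Given an admissible pair $(x,J)$, let $u$ solve (2.1) with $I=J$ and $Au(0)=x(0)$. Then $y=Au$ satisfies

$$y'=-y+AF(By+\omega J),\qquad y(0)=x(0).$$

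As long as $\|y-x\|\le\varepsilon$, the point $(y,J)$ lies in $D$, and so

$$\|y(t)-x(t)\|\le\delta T+L\int_0^t\|y(s)-x(s)\|\,ds .$$

Grönwall's inequality gives $\|y(t)-x(t)\|\le\delta Te^{LT}<\varepsilon$. The error therefore never reaches $\varepsilon$ on $[0,T]$, which proves Theorem 2.1 with $R=A$.

If $J$ is differentiable, then $v=By+\omega J$ satisfies

$$v'=-By+WF(v)+\omega J'=-v+WF(v)+\omega(J+J').$$

Let $\tilde R$ consist of the first $n$ rows of a left inverse of $C$. Then $\tilde Rv=y$, which proves Theorem 2.2. ■

### 5.3 Uniqueness of solutions cannot be dropped

This subsection is not used in the preceding proofs. We construct a sigmoid $u$-model of rank one in which every invariant, globally attracting set contains a disc. No such set is homeomorphic to $\mathbb R$.

Choose $c_0<c_1$ in the interior of $E=[0.1,0.2]$, and let

$$a(x)=\eta\sqrt{|x-c_0|\,|x-c_1|},\qquad \eta>0 .$$

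Let $V(x)$ be the total variation of $a$ on $[0.1,x]$. Put $r(x)=x/10+V(x)$ and $p(x)=x+a(x)+r(x)$. Both functions are continuous and strictly increasing on $E$. For small $\eta$ they satisfy $0<r<0.1<p<1$. Hence there is a sigmoid with $\sigma(x)=r(x)$ and $\sigma(x+1)=p(x)$ for $x\in E$.

Take $N=2$, zero input, thresholds $\theta_1=-1$ and $\theta_2=0$, and both rows of $W$ equal to $(1,-1)$. In the coordinates $x=u_1-u_2$ and $z=u_2$, the model reads

$$x'=a(x),\qquad z'=-z+r(x)\qquad(x\in E).$$

Let $S$ be invariant and globally attracting. Its closure contains the equilibrium $(c_0,r(c_0))$, so $S$ has a point with $0.1<x<c_1$ and $z<r(c_1)$. Since $1/a$ is integrable, some solution from this point reaches $x=c_1$ in finite time. It arrives with $z<r(c_1)$, because $z'\le -z+r(c_1)$ along the way.

The solution may then remain at $x=c_1$ for any length of time, while $z$ sweeps an interval of values $z_0$. From each of these values it may leave along one fixed, strictly increasing solution $\xi$ of $\xi'=a(\xi)$, $\xi(0)=c_1$. By invariance, $S$ contains the points

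$$\Big(\xi(s),\ e^{-s}z_0+\int_0^se^{\tau-s}\,r(\xi(\tau))\,d\tau\Big)$$

for all small $s>0$ and all $z_0$ in that interval. These points cover a nonempty open subset of the plane. ■
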